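\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\epsi}{\varepsilon}

\begin{document}
\title{Limits of long horizon binary controls in the kinetic description of opinion consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the kinetic model of Albi, Herty and Pareschi a population is steered to a desired opinion by a control which optimizes each binary interaction over one time step. In this paper we ask whether that control can be improved by a longer prediction horizon. We work in the Fokker--Planck limit, with symmetric compromise functions and no constraints on the control. For every positive or infinite horizon and every penalization we construct a smooth compromise function, as close to $1$ as we wish in the uniform norm, for which the noiseless model has a locally exponentially stable steady state near a prescribed wrong opinion. This holds whether the two agents share one control or are controlled separately. For the shared control we then give a condition on the logarithmic derivative of the compromise function under which the noiseless model reaches the desired state for all horizons and penalizations, and we show that its constant is optimal. Arbitrarily close to this threshold there are compromise functions for which, with long horizons and small penalization, no solution settles near the desired state at any positive noise level.
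\end{abstract}

\section{Introduction}
Kinetic equations offer a way to control a large system of agents without solving a large optimization problem. One computes a feedback for two agents and applies it in every binary interaction. This strategy was introduced by Albi, Herty and Pareschi \cite{AHP} for the opinion model of Toscani \cite{Tos}. It has since been used to describe leaders, media and other forms of influence (see \cite{APTZ,APZ,DFL,GGW} and the references therein).

The underlying problem concerns $N$ opinions in $\I=[-1,1]$, which evolve according to
\begin{equation}\label{eq:micro}
\dot w_i=\frac1N\sum_{j=1}^N P(w_i,w_j)(w_j-w_i)+u,
\end{equation}
where $P$ is the compromise function and the control minimizes
\begin{equation}\label{eq:cost}
\int_0^T\frac1N\sum_{j=1}^N\Big(\frac12(w_j-w_d)^2+\frac\nu2u^2\Big)dt .
\end{equation}
Here $w_d$ is the desired opinion and $\nu>0$ the penalization. Two reductions are made in \cite{AHP}: the number of agents is set to two, and the horizon to a single time step. The resulting instantaneous control is explicit. For $P=1$ and no noise it is shown there to concentrate the population at $w_d$. In the Fokker--Planck limit the same is true for every symmetric $P\ge0$, by the elementary estimate \eqref{eq:inst} below.

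The natural way to improve this control is to give up the second reduction and solve the two-agent problem exactly, over a long or infinite horizon. Feedbacks of this kind, with a separate control for each agent, were developed by Albi, Choi, Fornasier and Kalise \cite{ACFK} and in \cite{ABK,AFK,AK}. These works derive the limiting mean-field equation and test it numerically. In the experiments of \cite{ACFK} the optimal binary control ranks between the instantaneous control and the mean-field optimum. Rigorous guarantees are known for other designs: Herty and Zanella \cite{HZ} bound the suboptimality of a receding horizon control computed for the whole population, and feedbacks obtained by linearization are analyzed in \cite{AHKS,KMP}. For the optimal binary feedback with nonconstant $P$ we know of neither a convergence theorem nor a counterexample.

Here we give both. First, no fixed horizon inherits the unconditional convergence of the instantaneous control. Given $0<T\le\infty$, $\nu>0$ and $\epsi>0$, we construct a smooth symmetric $P$ with $1-\epsi\le P\le1$ for which the noiseless model has a locally stable steady state, with the whole population near an arbitrarily chosen wrong opinion (Theorem~\ref{thm:trap}). The construction covers both the shared control of \eqref{eq:micro} and separate controls.

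Second, for the shared control and smooth positive symmetric $P$, we identify a quantity which governs the large time behavior,
\begin{equation}\label{eq:theta}
\theta(P)=\sup_{w,v}\Big(\frac{w+v}2-w_d\Big)(\partial_w+\partial_v)\log P(w,v).
\end{equation}
If $\theta(P)\le1$, every noiseless solution converges to the desired state, whatever $T$ and $\nu$. If $\theta(P)<1$ and $\inf P>0$, the convergence is exponential and persists under noise, up to an error of the order of the noise amplitude (Theorem~\ref{thm:conv}). The constant $1$ cannot be increased in either statement (Theorems~\ref{thm:min} and~\ref{thm:noise}). For example, take $P(w,v)=e^{-\lambda(w^2+v^2)}$, for which agents with extreme opinions compromise less. Then the noiseless model reaches $w_d$ for all $T$, $\nu$ and initial data if and only if $\lambda w_d^2\le1$.

The mechanism behind the failures is simple. A controller with a long horizon may move a pair away from $w_d$, to a region where its members agree faster. In the kinetic model the pair is dissolved at once, so only the first move of this plan is ever carried out.

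Section 2 introduces the binary feedback and the Fokker--Planck model. The stable wrong consensus is constructed in Section 3. Section 4 contains the convergence estimates, and Section 5 shows that their threshold is optimal. We close with some open questions.

\section{Binary model predictive control}
Throughout, $w_d\in(-1,1)$, $\nu>0$, $0<T\le\infty$, and $P$ is a smooth symmetric function on $\R^2$ with $0<P\le1$. As in the derivation of the feedback in \cite{AHP}, no bounds are imposed on the control. We therefore pose all equations on the real line, and the supremum in \eqref{eq:theta} is over $\R^2$. In the proofs we translate the opinions so that $w_d=0$.

\subsection{The two-agent problem}
For a pair of opinions $(w,v)$ we set
\[
x=\frac{w+v}2-w_d,\qquad y=\frac{w-v}2,\qquad z=(x,y),\qquad p(z)=P(w,v),\qquad \psi=\partial_x\log p .
\]
Thus $p$ is even in $y$ and $\theta(P)=\sup x\psi\ge0$. We consider the problem
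\begin{equation}\label{eq:pair}
\dot x=u,\qquad \dot y=-p(z)y+\iota\tilde u,\qquad
J=\frac12\int_0^T\big(|z|^2+\nu u^2+\nu\tilde u^2\big)dt\to\min,
\end{equation}
with $z(0)=z_0=(x_0,y_0)$ and $\iota\in\{0,1\}$. For $\iota=0$ this is \eqref{eq:micro}--\eqref{eq:cost} with $N=2$, and we speak of the \emph{shared control}. For $\iota=1$ the agents receive the \emph{separate controls} $u\pm\tilde u$. The Hamiltonian is
\[
H(z,\xi)=\frac12|z|^2-Q(\xi)-\xi_2\,p(z)y,\qquad Q(\xi)=\frac{\xi_1^2+\iota\xi_2^2}{2\nu}.
\]
By symmetry it is enough to consider $y_0\ge0$.

\begin{prop}\label{pr:pmp}
Problem \eqref{eq:pair} has a minimizer for every $z_0$. Along each minimizer there is a multiplier $\xi$ such that
\begin{equation}\label{eq:ham}
(u,\tilde u)=-\nabla Q(\xi),\qquad \dot z=\nabla_\xi H,\qquad \dot\xi=-\nabla_zH,
\end{equation}
with $\xi(T)=0$ if $T<\infty$, and $z,\xi\in L^2$ if $T=\infty$. The Hamiltonian has the constant value $h=|z(T)|^2/2$, with $h=0$ if $T=\infty$. If $y_0\ge0$, then $y\ge0$ and $\xi_2\ge0$. Finally, the set of optimal initial velocities has closed graph as a function of $z_0$.
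\end{prop}
\begin{proof}
For $z_0$ in a bounded set the feedback $u=-x$, $\tilde u=0$ shows that
\begin{equation}\label{eq:Jbound}
\inf J\le C(1+\nu)|z_0|^2,
\end{equation}
with $C$ independent of $T$ and $\nu$. Every trajectory satisfies $|z(t)|^2\le|z_0|^2+2J/\sqrt\nu$. Weak $L^2$ convergence of the controls gives locally uniform convergence of the trajectories, so a minimizer exists.

For $T<\infty$, \eqref{eq:ham} is the maximum principle with free endpoint. For $T=\infty$ we have $z\in H^1(0,\infty)$, hence $z(t)\to0$ and $\partial_y(py)\to p(0)>0$. If $\iota=1$, \eqref{eq:ham} is the Euler--Lagrange system, with $\xi=-\nu(u,\tilde u)$. If $\iota=0$, then $y$ decays exponentially, and so does
\[
\xi_2(t)=\int_t^\infty y(s)\exp\Big(-\int_t^s\partial_y(py)\Big)ds .
\]
This function solves the equation for $\xi_2$, and compactly supported variations of $x$ give the equation for $\xi_1=-\nu u$. In both cases $H$ is constant and integrable, hence zero.

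If $y$ vanishes at some time, keeping $x$ and continuing with $y=\tilde u=0$ is cheaper than any other continuation of $y$. Hence $y\ge0$, and $\dot\xi_2\le\xi_2\,\partial_y(py)$. A negative value of $\xi_2$ would therefore persist, and for $T=\infty$ grow exponentially, contradicting the terminal condition. It follows from $H=h\ge0$ that both $Q(\xi)$ and $\xi_2py$ lie in $[0,|z|^2/2]$.

By these bounds and \eqref{eq:ham}, the optimal controls are bounded in $C^1$ for bounded $z_0$. The optimal cost is upper semicontinuous in $z_0$: use a fixed optimal control for nearby data and, if $T=\infty$, switch at a large time to the feedback giving \eqref{eq:Jbound}. The closed graph property follows from the Arzel\`a--Ascoli theorem and Fatou's lemma.
\end{proof}

In particular, optimal trajectories with $y_0\ge0$ satisfy
\begin{equation}\label{eq:speed}
|(u,\tilde u)|\le\frac{|z|}{\sqrt\nu},\qquad |\dot z|\le\Big(1+\frac1{\sqrt\nu}\Big)|z|,\qquad \dot y\le-py .
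\end{equation}

\subsection{The shared feedback}
Let $\iota=0$. We denote by $U^+(z_0)$ and $U^-(z_0)$ the largest and the smallest value of $u(0)$ among the minimizers. These functions are upper and lower semicontinuous, respectively. Writing $\mu=\xi_2py$, we obtain from Proposition~\ref{pr:pmp} the equation
\begin{equation}\label{eq:EL}
\nu\dot u=x-\mu\psi,\qquad \mu=\frac12\big(|z|^2-\nu u^2\big)-h\ge0 .
\end{equation}
Let $\phi(t)=\cosh((T-t)/\sqrt\nu)/\cosh(T/\sqrt\nu)$, which is $e^{-t/\sqrt\nu}$ for $T=\infty$. Multiplying \eqref{eq:EL} by $\phi$ and integrating by parts gives
\[
u(0)=-gx_0+\frac1\nu\int_0^T\phi\,\mu\,\psi\,dt,\qquad g=\frac1{\sqrt\nu}\tanh\frac T{\sqrt\nu}.
\]
The first term has the form of the instantaneous control. The second pushes the pair towards larger values of $P$. Since $\int\mu\,dt\le J$, \eqref{eq:Jbound} yields, for fixed $T$ and $\nu$,
\begin{equation}\label{eq:local}
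U^\pm(z)=-gx+O(|z|^2)\qquad\text{as }z\to0 .
\end{equation}

\subsection{The Fokker--Planck model}
Let $(F(w,v),F(v,w))=(\dot x+\dot y,\dot x-\dot y)|_{t=0}$ be the optimal initial velocity of the pair. The receding horizon strategy leads to the binary interaction
\[
w^*=w+\Delta t\,F(w,v)+\Theta D(w).
\]
Here $\Theta$ is a centered random variable, and $D$ is a Lipschitz function with $0\le D\le1$ which is positive on $(-1,1)$, for instance $D=(1-w^2)_+$. We take the quasi-invariant limit $\Delta t\to0$ of \cite{AHP}, with interaction frequency $2/\Delta t$ and noise variance $\varsigma\Delta t/2$, but we keep $T$ and $\nu$ fixed. Formally this gives the model studied in this paper,
\begin{equation}\label{eq:FP}
\partial_tf+\partial_w(\V f)=\frac\varsigma2\partial_w^2(D^2f),\qquad \V(t,w)=2\int F(w,v)f(t,dv).
\end{equation}

Since minimizers need not be unique, we allow ties to be broken in any way. A \emph{solution} is a curve of probability measures with finite first moment, continuous in the Wasserstein distance $W_1$, such that
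\begin{equation}\label{eq:weak}
\frac d{dt}\int\varphi\,df=\iint\big(\varphi'(w)F(t,w,v)+\varphi'(v)F(t,v,w)\big)df\,df+\frac\varsigma2\int D^2\varphi''df
\end{equation}
holds in integrated form for all $\varphi\in C^2$ with bounded first and second derivatives. Here $F$ is some Borel function for which $(F(t,w,v),F(t,v,w))$ lies in the convex hull of the optimal initial velocities. For the shared control this means $F=U-py$, with $U$ symmetric in $(w,v)$ and $U^-\le U\le U^+$. In that case we write $F^\pm=U^\pm-py$. The distance from the desired state is measured by
\[
M(t)=\int|w-w_d|\,f(t,dw).
\]

\begin{remark}
For the shared control a solution exists for every initial datum with finite second moment. Indeed, mollify $U^+$ and cut off the drift at infinity. The resulting McKean--Vlasov equations have Lipschitz coefficients, hence solutions $f_n$. By \eqref{eq:speed} these have bounded second moments and are equicontinuous in $W_1$ on bounded time intervals. Along a subsequence $f_n\to f$, and by semicontinuity the measures $U_n\,f_n\otimes f_n\,dt$ converge to $U\,f\otimes f\,dt$ with $U^-\le U\le U^+$.
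\end{remark}

\begin{remark}
The instantaneous control of \cite{AHP} corresponds to $T=\Delta t$ and $\nu=\kappa\Delta t/2$, which in the limit gives $U=-2x/\kappa$. For $E(t)=\int(w-w_d)^2f(t,dw)$ one then finds
\begin{equation}\label{eq:inst}
\frac{dE}{dt}=-\iint\Big(\frac8\kappa x^2+4py^2\Big)df\,df+\varsigma\int D^2df\le-\frac4\kappa E+\varsigma .
\end{equation}
Thus $\limsup_{t\to\infty}M(t)\le\sqrt{\kappa\varsigma}/2$ for every symmetric $P\ge0$, whenever $E(0)<\infty$.
\end{remark}

\section{Stable consensus near a wrong opinion}
In this section we show that \eqref{eq:inst} has no counterpart for any fixed horizon. We denote by $W_\infty$ the Wasserstein distance of infinite order, that is, the $L^\infty$ distance between quantile functions.

\begin{thm}\label{thm:trap}
Let $\iota\in\{0,1\}$, $0<T\le\infty$, $\nu>0$ and $\varsigma=0$. For every $0<\epsi<1/2$ and every $a\in(-1,1)$ with $a\ne w_d$ there exist a smooth symmetric function $P$ with $1-\epsi\le P\le1$, a probability measure $f_\infty$ made of three atoms in $(a-\epsi,a+\epsi)$, and constants $r_0,c,C>0$ with the following property. If $W_\infty(f_0,f_\infty)\le r_0$, then \eqref{eq:FP} has exactly one solution with datum $f_0$. This solution is supported in $\I$ and satisfies
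\[
W_\infty(f(t),f_\infty)\le Ce^{-ct}\,W_\infty(f_0,f_\infty),\qquad t\ge0 .
\]
\end{thm}

The proof occupies the rest of the section. We first choose pair velocities which keep three opinions at rest. Then we modify a constant compromise function on small discs, so that these velocities become nearly optimal and the rest state attracting. After a translation and a reflection we have $w_d=0<a$. We set $p_0=1-\epsi/2$ and $e_2=(0,1)$.

\subsection{Choice of the pair velocities}
For $p\equiv p_0$ problem \eqref{eq:pair} is linear--quadratic. Its Riccati matrix $K(t)=\mathrm{diag}(k_1,k_2)$ solves
\[
-\dot k_1=1-k_1^2/\nu,\qquad -\dot k_2=1-2p_0k_2-\iota k_2^2/\nu,\qquad K(T)=0,
\]
and for $T=\infty$ it is the positive constant solution. We have $k_1(0)=\nu g$ and $k_2(0)>0$. For a general $p$, suppose that from some time $t_0$ on an optimal trajectory stays in an open set where $p=p_0$. Then $\xi-Kz$ solves the homogeneous linear equation with matrix $\mathrm{diag}(k_1/\nu,\,p_0+\iota k_2/\nu)$, and the terminal condition forces
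\begin{equation}\label{eq:ric}
\xi(t)=K(t)z(t),\qquad t\ge t_0 .
\end{equation}

To a point $\bar z=(\bar x,\bar y)$ with $\bar y>0$ we associate $\bar\xi=K(0)\bar z$, the number $\bar c=Q(\bar\xi)+p_0\bar y\bar\xi_2$, and the following functions on the half-plane $\xi_2>0$:
\begin{equation}\label{eq:pi}
\pi(\xi)=\frac{\bar c-Q(\xi)}{\bar y\,\xi_2},\qquad \B(\xi)=-\nabla Q(\xi)-\pi(\xi)\,\bar y\,e_2 .
\end{equation}
Thus $\pi(\xi)$ is the value of $p$ which leaves the Hamiltonian at $\bar z$ unchanged when $\bar\xi$ is replaced by $\xi$, and $\B(\xi)$ is the corresponding velocity. The level set $\{\pi=p_0\}$ is a connected arc through $\bar\xi$, namely a graph over $|\xi_1|<\sqrt{2\nu\bar c}$. Its image under $\B$ is
\[
\mathcal A(\bar z)=\Big\{(U,-Y):\ |U|<R,\ \ Y=\sqrt{p_0^2\bar y^2+\iota(R^2-U^2)}\Big\},\qquad R=\sqrt{2\bar c/\nu}.
\]
Note that $R\to ga$ as $\bar z\to(a,0)$.

For $d>0$ we take $a_1=a-2d$, $a_2=a$, $a_3=a+2d$. The pairs $(a_i,a_j)$ with $i>j$ correspond to the \emph{centers}
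\[
z_{21}=(a-d,d),\qquad z_{32}=(a+d,d),\qquad z_{31}=(a,2d).
\]

\begin{lem}\label{lem:eq}
For all small $d$ there are weights $\rho_1,\rho_2,\rho_3>0$ with sum $1$ and velocities $(U_{ij},-Y_{ij})\in\mathcal A(z_{ij})$, $i>j$, such that the numbers
\[
F_{ij}=U_{ij}-Y_{ij},\qquad F_{ji}=U_{ij}+Y_{ij},\qquad F_{ii}=-ga_i
\]
satisfy $\sum_j\rho_jF_{ij}=0$ for $i=1,2,3$.
\end{lem}
\begin{proof}
We measure velocities in units of $ga$ and normalize the weights at the end. Choose $U_{31}=U_{32}=4/5$, which determines $Y_{31}$ and $Y_{32}$. Both tend to $3\iota/5$ as $d\to0$. Let $\rho_1=\tau$ and $\rho_2=1-\tau$, with $0<\tau<1$. The equation for $i=3$ determines $\rho_3$, which tends to $(4-3\iota)/5>0$. The other two equations determine $F_{12}$ and $F_{21}$. Put $q=(16-9\iota)/25$. As $d\to0$ we have, locally uniformly in $\tau$,
\[
F_{12}\to\frac{\tau-q}{1-\tau},\qquad F_{21}\to\frac{1-\tau-q}\tau,\qquad
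Y_{21}\to\frac{(2\tau-1)(1-q)}{2\tau(1-\tau)} .
\]
At $\tau=1/2$ the limit of $(U_{21},Y_{21})$ is $(1-2q,0)$, and $|1-2q|<1$. It remains to choose $\tau$ so that $(U_{21},-Y_{21})\in\mathcal A(z_{21})$.

Let $\iota=0$. The limit of $Y_{21}$ changes sign at $1/2$. Hence for small $d$ there is $\tau$ near $1/2$ with $Y_{21}=p_0d/(ga)$, and there $|U_{21}|<R/(ga)$.

Let $\iota=1$. On $(1/2,1)$ the limit of $Y_{21}$ is positive. The limit of $U_{21}^2+Y_{21}^2$ is less than $1$ near $\tau=1/2$ and tends to infinity as $\tau\to1$. Hence for small $d$ there is $\tau$, in a fixed compact subset of $(1/2,1)$, with $U_{21}^2+Y_{21}^2=(R^2+p_0^2d^2)/(ga)^2$. There $Y_{21}>p_0d/(ga)$, as required.
\end{proof}

The optimal trajectories for $p\equiv p_0$ have the form $(\phi_1(t)x_0,\phi_2(t)y_0)$, with strictly decreasing $\phi_1,\phi_2$ that do not depend on $d$. Those issued from $z_{21}$ and $z_{32}$ meet no other center, because $y$ decreases. The one issued from $z_{31}$ can have $y=d$ only at a time $t_1>0$ with $\phi_2(t_1)=1/2$, and then $x=\phi_1(t_1)a<a-d$ if $d$ is small. We now fix $d$ so that Lemma~\ref{lem:eq} applies, none of these three trajectories meets another center, and all $a_i$ lie within $\epsi$ of $a$ and in the interior of the opinion interval.

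\subsection{Construction of the compromise function}
We prescribe a solution of the Hamilton--Jacobi equation and solve for the coefficient, as in the converse approach to optimal control \cite{NP}. The solution is supplied by the next lemma. It is an elementary instance of Gromov's local flexibility principle, proved in general by B\"ar and Hanke \cite{BH}, and it uses the same logarithmic cut-off.

\begin{lem}\label{lem:flex}
Let $\mathcal O\subset\R^2$ be open and connected, let $\xi^0,\xi^1\in\mathcal O$, and let $\Sigma$ be a symmetric matrix. There is $S\in C^\infty(\R^2)$ with $\nabla S\in\mathcal O$ everywhere, $\nabla S(Z)=\xi^1$ for $|Z|\ge1$, and $\nabla S(Z)=\xi^0+\Sigma Z$ near $Z=0$.
\end{lem}
\begin{proof}
Take a smooth path $\omega:\R\to\mathcal O$ equal to $\xi^0$ on $(-\infty,-1]$ and to $\xi^1$ on $[0,\infty)$. The gradient of $\omega(\ell\log|Z|)\cdot Z$ is within $\ell\|\omega'\|_\infty$ of the compact set $\omega(\R)$, so it lies in $\mathcal O$ for small $\ell>0$. It equals $\xi^0$ near the origin. Now add $\frac12\chi(Z/r)\,Z\cdot\Sigma Z$, where $\chi\in C_c^\infty$ equals $1$ near the origin and $r$ is small. The gradient of this term is $O(r)$.
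\end{proof}

Fix a center $\bar z=z_{ij}$. Let $\xi^0$ be the point of the arc $\{\pi=p_0\}$ with $\B(\xi^0)=(U_{ij},-Y_{ij})$. From \eqref{eq:pi}, for both values of $\iota$, the Jacobian of $\B$ is
\[
\nabla\B(\xi^0)=\begin{pmatrix}-1/\nu&0\\ \xi^0_1/(\nu\xi^0_2)&p_0\bar y/\xi^0_2\end{pmatrix}.
\]
Hence $\nabla\B(\xi^0)\Sigma$ has negative definite symmetric part if $\Sigma=\mathrm{diag}(1,-n)$ with $n$ large. We apply Lemma~\ref{lem:flex} with this $\Sigma$, with $\xi^1=\bar\xi$, and with $\mathcal O$ the component of $\{\xi_2>0,\ |\pi-p_0|<\epsi/2\}$ which contains the arc. This gives one function $S$ for each center. There are $\beta>0$ and $0<r<1$ such that, for all three centers,
\begin{equation}\label{eq:diss}
\big(\B(\nabla S(Z))-\B(\nabla S(\tilde Z))\big)\cdot(Z-\tilde Z)\le-2\beta|Z-\tilde Z|^2,\qquad |Z|,|\tilde Z|\le r .
\end{equation}
For small $\delta>0$ we define, on the disc around each center,
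\[
p(\bar z+\delta Z)=\hat p(Z):=\pi(\nabla S(Z)),\qquad |Z|\le1 .
\]
We set $p=p_0$ on the rest of $\{y\ge0\}$ and extend $p$ evenly in $y$. Since $\hat p$ is smooth on $\R^2$ and equals $p_0$ for $|Z|\ge1$, the resulting $P$ is smooth and symmetric, with $1-\epsi\le P\le1$.

\subsection{The optimal feedback}
In this subsection the constants do not depend on $\delta$.

\begin{prop}\label{pr:feed}
If $\delta$ is small, the optimal initial velocity at $\bar z+\delta Z$ is unique for every center $\bar z$ and every $|Z|\le1$. It differs from $\B(\nabla S(Z))$ by a function of $Z$ whose supremum and Lipschitz constant are $O(\delta)$.
\end{prop}
\begin{proof}
We first show that an optimal trajectory starting in one disc does not meet the others. Differentiating $\frac12z\cdot Kz$ gives, for every control of finite cost,
\[
J=\frac12z_0\cdot K(0)z_0+\int_0^T\Big(\frac\nu2\big|(u,\tilde u)+\nabla Q(Kz)\big|^2-k_2(p-p_0)y^2\Big)dt .
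\]
Compare an optimal control with the feedback $-\nabla Q(Kz)$. Both trajectories satisfy $\dot y\le-y/2$, so they spend a time $O(\delta)$ in the discs. Hence the optimal control satisfies
\[
\int_0^T|(u,\tilde u)+\nabla Q(Kz)|^2dt=O(\delta).
\]
By Gronwall's lemma, for $t\le\min\{T,2\}$ the optimal trajectory is within $O(\sqrt\delta)$ of the one issued from $\bar z$ for $p\equiv p_0$. By the choice of $d$ it avoids the other discs. For $t\ge2$ it lies below all the discs, since $y\le(2d+\delta)/e<d-\delta$.

Next we write $t=\delta s$, $z=\bar z+\delta Z(s)$ and $\zeta=\xi-\nabla S(Z)$. By \eqref{eq:speed} there is $s_*$, independent of $\delta$, such that $Z$ is uniformly bounded on $[0,s_*]$ and $Z_2(s_*)<-1$. After this time the trajectory meets no disc, so \eqref{eq:ric} gives
\begin{equation}\label{eq:term}
\zeta(s_*)=K(\delta s_*)\big(\bar z+\delta Z(s_*)\big)-K(0)\bar z .
\end{equation}
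In the new variables \eqref{eq:ham} reads
\[
Z'=-\nabla Q(\xi)-(\bar y+\delta Z_2)\hat p\,e_2,\qquad
\xi'=(\bar y+\delta Z_2)\xi_2\nabla\hat p+\delta(\xi_2\hat p\,e_2-z).
\]
By construction $Q(\nabla S)+\bar y\,\hat p\,\partial_2S=\bar c$ on $\R^2$. The gradient of this identity is
\[
\nabla^2S\,\big(\nabla Q(\nabla S)+\bar y\,\hat p\,e_2\big)+\bar y\,\partial_2S\,\nabla\hat p=0 .
\]
Since $\nabla Q$ is linear, we obtain
\begin{equation}\label{eq:blow}
\begin{aligned}
Z'&=\B(\nabla S(Z))-\nabla Q(\zeta)-\delta Z_2\,\hat p(Z)e_2,\\
\zeta'&=\bar y\,\zeta_2\nabla\hat p(Z)+\nabla^2S(Z)\nabla Q(\zeta)+\delta\,\mathcal R(Z,\zeta,\delta),
\end{aligned}
\end{equation}
where $\mathcal R$ is smooth and affine in $\zeta$. By \eqref{eq:term}, $\zeta(s_*)=O(\delta)$. Integrating backwards, $\zeta=O(\delta)$ on $[0,s_*]$.

Now let $\Delta Z$ and $\Delta\zeta$ be the differences between two optimal trajectories starting in the same disc. From \eqref{eq:term}, \eqref{eq:blow} and $\zeta=O(\delta)$,
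\[
|\Delta\zeta'|\le C|\Delta\zeta|+C\delta|\Delta Z|,\qquad
|\Delta\zeta(s_*)|\le C\delta|\Delta Z(s_*)|,\qquad
|\Delta Z'|\le C|\Delta Z|+C|\Delta\zeta| .
\]
Hence $\sup|\Delta\zeta|\le C\delta\sup|\Delta Z|$ and $\sup|\Delta Z|\le C|\Delta Z(0)|+C\sup|\Delta\zeta|$ on $[0,s_*]$. For small $\delta$ this gives $|\Delta\zeta(0)|\le C\delta|\Delta Z(0)|$. Since $\dot z(0)=Z'(0)$, the first line of \eqref{eq:blow} proves the claim.
\end{proof}

\subsection{The steady state and its stability}
Let $I_i=[a_i-r\delta,a_i+r\delta]$. If $(w,v)$ and $(\tilde w,\tilde v)$ belong to $I_i\times I_j$ with $i\ne j$, then \eqref{eq:diss} and Proposition~\ref{pr:feed} give, for small $\delta$,
\begin{multline}\label{eq:mono}
\big(F(w,v)-F(\tilde w,\tilde v)\big)(w-\tilde w)+\big(F(v,w)-F(\tilde v,\tilde w)\big)(v-\tilde v)\\
\le-\frac\beta\delta\big(|w-\tilde w|^2+|v-\tilde v|^2\big).
\end{multline}
Optimal trajectories starting in $I_i\times I_i$ never meet a disc. By \eqref{eq:ric} their initial velocity is $-(gx,(p_0+\iota k_2(0)/\nu)y)$, so the left side of \eqref{eq:mono} is nonpositive there. On all nine squares $F$ is uniquely defined and Lipschitz, and $F(a_i,a_j)=F_{ij}+O(\delta)$.

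Split $(0,1)$ into consecutive intervals $\Omega_i$ of length $\rho_i$. For functions $X$ with $X(\Omega_i)\subset I_i$ we put
\[
\F X(\sigma)=2\int_0^1F(X(\sigma),X(\sigma'))\,d\sigma' .
\]
Integrating \eqref{eq:mono} we find, in $L^2(0,1)$,
\begin{equation}\label{eq:L2}
\langle\F X-\F\tilde X,X-\tilde X\rangle\le-\Lambda\|X-\tilde X\|_2^2,\qquad \Lambda=\frac{2\beta}\delta\big(1-\max_i\rho_i\big).
\end{equation}
Consider first the three-dimensional space of functions which are constant on each $\Omega_i$, and let $X_a$ take the values $a_i$. By Lemma~\ref{lem:eq}, $\F X_a=O(\delta)$. By \eqref{eq:L2}, the field $\F$ therefore points inwards on a sphere of radius $O(\delta^2)$ around $X_a$. Brouwer's theorem gives a zero $X_\infty$, with values $a_i+O(\delta^2)$ in the interior of $I_i$. We now fix $\delta$, and let $f_\infty$ be the law of $X_\infty$.

Let $X(t)$ solve $\dot X=\F X$, where $X(0)$ is the quantile function of $f_0$. As long as $X(t,\Omega_i)\subset I_i$, \eqref{eq:L2} shows that $\|X-X_\infty\|_2$ decays at rate $\Lambda$. Using \eqref{eq:mono} with $v=\tilde v$, and the Lipschitz bound in the second argument of $F$, we also have the pointwise inequality
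\[
\partial_t|X-X_\infty|\le-\Lambda|X-X_\infty|+C\|X-X_\infty\|_2 .
\]
Therefore
\[
\|X(t)-X_\infty\|_\infty\le(1+Ct)e^{-\Lambda t}\,W_\infty(f_0,f_\infty).
\]
If $r_0$ is small, $X$ never reaches the boundary of the intervals, and its law is a global solution with the stated decay. Finally, the support of any solution moves with locally bounded speed, by \eqref{eq:speed}. While it lies inside $\bigcup I_i$ the velocity field is Lipschitz, so the solution is transported along characteristics and coincides with the one above. This proves Theorem~\ref{thm:trap}. \qed

\begin{remark}
The function $P$ depends on $T$ and $\nu$, its derivatives are large, and the basin of attraction that we obtain is small. The basin does contain smooth densities. For all data in it $\int_0^\infty E(t)\,dt=\infty$, whereas the instantaneous control makes this integral finite. Hence no bound on the infinite horizon cost ratio, of the type proved in \cite{HZ}, can hold for the binary feedback in terms of $T$, $\nu$, $\inf P$ and $\sup P$ alone.
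\end{remark}

\section{Convergence to the desired state}
From now on we consider the shared control, $\iota=0$. By Theorem~\ref{thm:trap}, upper and lower bounds on $P$ are not enough for convergence. We show that a one-sided bound on a derivative is enough. The idea is that a shared control does not change $|w-w_d|+|v-w_d|$ when the two agents lie on opposite sides of $w_d$. So only pairs on the same side matter, and these form the cone $|x|\ge|y|$. We set
\[
\vartheta=\theta(P)\Big(1-e^{-2T(1+1/\sqrt\nu)}\Big)\le\theta(P).
\]

\begin{lem}\label{lem:cone}
Let $x_0>0$.
\begin{itemize}
\item[(i)] If $x_0\ge|y_0|$, and $x\psi\le1$ on a half-plane $\{x>x_1\}$ with $x_1<x_0$, then $U^+(z_0)<0$.
\item[(ii)] If $\vartheta<1$, $\inf P>0$ and $x_0\ge\sqrt\vartheta\,|y_0|$, then $U^+(z_0)\le-cx_0$, where
\begin{equation}\label{eq:rate}
c=\min\{\inf P,\ \gamma\tanh(\gamma T)\},\qquad \gamma=\sqrt{\frac{1-\vartheta}{2\nu}} .
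\end{equation}
\end{itemize}
\end{lem}
\begin{proof}
We may assume $y_0\ge0$.

(i) Suppose $u(0)\ge0$. Then $x>\max\{y,x_1\}$ for small $t>0$. While this holds, \eqref{eq:EL} gives $\nu\dot u\ge x-(x^2+y^2)/(2x)>0$. So $u$ is positive and increasing, $x$ increases, $y$ does not, and the inequality holds at all later times. This contradicts $u(T)=0$, or $x\in L^2$ if $T=\infty$.

(ii) By \eqref{eq:speed}, $h\ge\frac12|z(t)|^2e^{-2T(1+1/\sqrt\nu)}$. Hence $\mu\psi\le\vartheta|z|^2/(2x)$ whenever $x>0$. Let $q=u/x$ and suppose $q(0)>-c$. While $q>-c$ we have $x\ge x_0e^{-ct}$ and $y\le y_0e^{-ct}$, so that $\vartheta y^2\le x^2$. Then \eqref{eq:EL} gives $\dot u\ge\gamma^2x$, that is,
\[
\dot q\ge\gamma^2-q^2 .
\]
Since $c\le\gamma$, the inequality $q>-c$ persists. If $T<\infty$, comparison with the solution $-\gamma\tanh(\gamma(T-t))$ gives $q(T)>0$. If $T=\infty$, then $q$ is eventually positive. Both are impossible.
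\end{proof}

\begin{thm}\label{thm:conv}
Let $f$ be any solution of \eqref{eq:FP} with the shared control.
\begin{itemize}
\item[(i)] If $\theta(P)\le1$ and $\varsigma=0$, then for all $T$ and $\nu$ the function $M(t)$ is nonincreasing, and $f(t)$ converges weakly to the Dirac mass at $w_d$ as $t\to\infty$.
\item[(ii)] If $\vartheta<1$ and $\inf P>0$, then for all $\varsigma\ge0$
\begin{equation}\label{eq:decay}
M(t)\le e^{-2ct}M(0)+C\sqrt\varsigma,
\end{equation}
where $c$ is given by \eqref{eq:rate} and $C$ depends only on $c$, $\vartheta$ and $\nu$.
\end{itemize}
\end{thm}
\begin{proof}
For $r>0$ let $\varphi_r$ be smooth, even and convex, with $\varphi_r=|w|$ for $|w|\ge r$ and $\varphi_r''\le2/r$. Then $|w|\le\varphi_r\le|w|+r$. The integrand of the double integral in \eqref{eq:weak} is
\[
\D_r=\big(\varphi_r'(w)+\varphi_r'(v)\big)U-\big(\varphi_r'(w)-\varphi_r'(v)\big)py .
\]
The assumptions are invariant under reflection and under exchange of the agents. So it suffices to estimate $\D_r$ for $w\ge|v|$, where $x,y\ge0$.

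We start with (ii). Let $C_0=(1+\sqrt\vartheta)/(1-\sqrt\vartheta)$. There are four cases.
\begin{itemize}
\item If $v\ge r$, Lemma~\ref{lem:cone}(ii) gives $\D_r=2U\le-c(|w|+|v|)$.
\item If $v\le-r$, then $\D_r=-2py\le-c(|w|+|v|)$.
\item If $|v|<r$ and $w\ge C_0r$, then $x\ge\sqrt\vartheta\,y$. With $s=\varphi_r'(v)\in[-1,1]$ we get
\[
\D_r\le-c(1+s)x-c(1-s)y\le-2c\min\{x,y\}\le-c(|w|+|v|)+2cr .
\]
\item If $|v|<r$ and $w<C_0r$, then $|\D_r|\le Cr$ by \eqref{eq:speed}.
\end{itemize}
In all cases $\D_r\le-c(|w|+|v|)+Cr$. Therefore
\[
\frac d{dt}\int\varphi_r\,df\le-2c\int\varphi_r\,df+Cr+\frac\varsigma r .
\]
Estimate \eqref{eq:decay} follows by taking $r=\sqrt\varsigma$, or by letting $r\to0$ if $\varsigma=0$.

For (i) we let $r\to0$ in \eqref{eq:weak}. By dominated convergence,
\[
M(t)-M(0)=\int_0^t\iint\D_0\,df\,df\,ds .
\]
Here $\D_0$ vanishes at the origin. Elsewhere in $\{w\ge|v|\}$ it equals $2U$, $U-py$ or $-2py$, according as $v>0$, $v=0$ or $v<0$. By Lemma~\ref{lem:cone}(i) and the upper semicontinuity of $U^+$, it is bounded above by a negative constant on every compact set which does not contain the origin.

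Thus $M$ is nonincreasing. In particular $f(t)$ is tight, and a fixed compact interval carries half of its mass. It follows that $\int_0^\infty f(t,I)\,dt<\infty$ for every compact set $I$ with $0\notin I$. For $\varphi\in C_c^2(\R\setminus\{0\})$ the function $t\mapsto\int\varphi\,df$ is therefore integrable. It is also Lipschitz, by \eqref{eq:weak}, so it tends to zero. Together with tightness this proves the weak convergence.
\end{proof}

\begin{remark}
If $P$ depends only on $w-v$, as in smooth positive versions of the bounded confidence model, then $\theta(P)=0$. In the scaling of \cite{AHP} both $T$ and $T/\sqrt\nu$ tend to zero, so that $\vartheta\to0$ whenever $\theta(P)$ is finite. This explains why no threshold is seen for the instantaneous control.
\end{remark}

\section{Optimality of the threshold}
We keep the shared control and consider compromise functions of product form,
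\begin{equation}\label{eq:prod}
p(x,y)=A(x)B(y),\qquad A,B>0,
\end{equation}
so that $\psi=A'/A$ depends on $x$ only. The failure of consensus will occur for small $\nu$, that is, when the control is cheap.

\subsection{The small penalization limit}
The point $z=(b,b)$ represents one agent at the desired opinion and one at distance $2b$ from it. The next lemma gives a condition under which both are pushed away.

\begin{lem}\label{lem:cheap}
Assume \eqref{eq:prod} and let $0<b<b'$. Suppose that $\psi\ge0$ on $(-\infty,0]$ and $\psi(x)>2x/(x^2+b^2)$ on $[0,b']$. Then, as $\nu\to0$, $T\to\infty$ (the value $T=\infty$ being allowed) and $z_0\to(b,b)$,
\[
\liminf\sqrt\nu\,U^-(z_0)\ge q_*:=\Big(2b^2-(b^2+b'^2)\frac{A(b)}{A(b')}\Big)^{1/2}>0 .
\]
\end{lem}
\begin{proof}
By assumption $\Gamma(x)=(x^2+b^2)/A(x)$ has negative derivative on $(-\infty,b']$. In particular $q_*^2=A(b)(\Gamma(b)-\Gamma(b'))>0$. Observe also that an optimal trajectory never has $x<0$ and $u<0$ at the same time. Otherwise \eqref{eq:EL} would give $\nu\dot u\le x<0$ from then on, contradicting the terminal condition.

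Suppose the claim is false. By \eqref{eq:speed} there is a sequence of minimizers with $\sqrt\nu\,u(0)\to q_0<q_*$. Along it $h\to0$, since $hT\le J\le C$ by \eqref{eq:EL} and \eqref{eq:Jbound}. In the time $s=t/\sqrt\nu$ we have $y'=-\sqrt\nu\,py$. Hence, by \eqref{eq:EL}, the functions $x$ converge in $C^1$ on bounded intervals of existence to the solution of
\[
x''=x-\tfrac12\big(x^2+b^2-x'^2\big)\psi(x),\qquad x(0)=b,\qquad x'(0)=q_0 .
\]
This equation has the first integral
\[
x'^2=A(x)\big(\Gamma(x)-\Gamma_0\big),\qquad \Gamma_0=\Gamma(b)-q_0^2/A(b),
\]
and $x''=A\Gamma'/2$ wherever $x'=0$. If $0\le q_0<q_*$, then $\Gamma(b')<\Gamma_0\le\Gamma(b)$. The solution therefore reaches a simple zero of $\Gamma-\Gamma_0$ in $[b,b')$ and turns to the left. If $q_0<0$ it moves to the left from the start. Since $\Gamma$ is decreasing there is no further turning point, and the solution reaches $x=-1$ in finite time with $x'<0$. Thus the minimizers far along the sequence have $x<0$ and $u<0$ at some time, which is a contradiction.
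\end{proof}

\subsection{Trapped minorities}
When $A$ is log-concave, the condition of Theorem~\ref{thm:conv}(i) is also necessary.

\begin{thm}\label{thm:min}
Consider the shared control with $\varsigma=0$. Assume \eqref{eq:prod} with $\log A$ concave, and $\theta(P)>1$. There are $\nu_0,T_0>0$ such that the following holds for all $\nu\le\nu_0$ and $T_0\le T\le\infty$. There exist $\rho_0>0$ and disjoint compact intervals $I_1,I_2$ of positive length, with $I_1$ centered at $w_d$, such that every solution with
\[
f(0,I_1)=1-\rho,\qquad f(0,I_2)=\rho,\qquad 0<\rho\le\rho_0,
\]
keeps these two masses for all times.
\end{thm}
\begin{proof}
After a reflection there is $b>0$ with $b\psi(b)>1$. Since $\psi$ is nonincreasing, $\psi>1/b\ge2x/(x^2+b^2)$ on $(-\infty,b']$ for some $b'>b$. By Lemma~\ref{lem:cheap} there are $\nu_0,T_0$ such that
\[
F^-(2b,0)=U^-(b,b)-p(b,b)b>0\qquad\text{for }\nu\le\nu_0,\ T\ge T_0 .
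\]
We fix such $\nu$ and $T$. Next, $x\psi(x)\le1$ for large $x$. Indeed, either $\psi$ is eventually negative, or $0\le\frac x2\psi(x)\le\int_{x/2}^x\psi\to0$, because $A$ is bounded. By Lemma~\ref{lem:cone}(i), $F^+(2b_1,0)<0$ for some $b_1>b$.

By semicontinuity, $F^-(2b,v)>0>F^+(2b_1,v)$ for $|v|\le r$ if $r$ is small. For such $v$, \eqref{eq:local} gives
\[
F^+(r,v)\le-\min\{g,p(0)\}\,r+O(r^2)<0,
\]
and likewise $F^-(-r,v)>0$. We take $I_1=[-r,r]$ and $I_2=[2b,2b_1]$. If $\rho_0$ is small and $f$ has the stated masses, then $\int F^+(w,v)f(dv)<0$ at the two right endpoints, and $\int F^-(w,v)f(dv)>0$ at the two left endpoints.

The set of times at which a solution has the stated masses is closed. Let $t_0$ be such a time. The functions $F^\pm$ are semicontinuous with linear growth, and $f$ is continuous in $W_1$. So the four inequalities persist for $t$ near $t_0$ and $w$ near the endpoints. Test \eqref{eq:weak} with functions equal to $1$ on $I_i$, monotone on each side, and supported in shrinking neighborhoods of $I_i$. It follows that neither mass decreases for a short time after $t_0$. Their sum cannot exceed $1$, so both stay constant, and the claim follows by continuation.
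\end{proof}

\begin{remark}\label{rem:gauss}
For $P(w,v)=e^{-\lambda(w^2+v^2)}$, $\lambda>0$, we have \eqref{eq:prod} with $\psi=-4\lambda(x+w_d)$, and $\theta(P)=\lambda w_d^2$. Theorems~\ref{thm:conv}(i) and~\ref{thm:min} give the equivalence stated in the introduction. If $w_d<0$, the proof applies with $b=|w_d|/2$ and $b_1=|w_d|$. In the original variable this means $I_2=[0,|w_d|]\subset\I$, so the minority never crosses the neutral opinion.
\end{remark}

\subsection{The effect of diffusion}
One might hope that noise releases the trapped agents and restores \eqref{eq:decay}. The next result shows that noise can instead extend the failure to all initial data.

\begin{thm}\label{thm:noise}
Consider the shared control, and let $\theta>1$ and $0<L<1-w_d$. There is $\eta>0$ with the following property. If $P$ has the form \eqref{eq:prod} and
\begin{equation}\label{eq:steep}
\psi\ge0\ \text{ on }(-\infty,0],\qquad \psi(x)\ge\frac\theta{\max\{x,\eta\}}\ \text{ on }[0,L],
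\end{equation}
then there are $c_0,\nu_0,T_0>0$ such that, for all $\nu\le\nu_0$, $T_0\le T\le\infty$ and $\varsigma>0$, every solution satisfies
\[
\limsup_{t\to\infty}M(t)\ge c_0 .
\]
In particular every stationary solution has $M\ge c_0$.
\end{thm}
\begin{proof}
We first bound the drift from below when $M$ is small, and then use this bound to build a test function.

Fix $\alpha\in(1,2]$ with $2\alpha^2/(1+\alpha^2)<\theta$. The function $(1+s^2)s^{-\theta}$ is strictly decreasing on $[1,\alpha]$, so we may define $k>0$ by $4k^2=2-(1+\alpha^2)\alpha^{-\theta}$. For $\eta<L/6$ let $G$ be the continuous function on $[-\eta,L]$ which equals $-5\eta$ on $[-\eta,2\eta]$, equals $kw/2$ on $[3\eta,L]$, and is affine in between. For small $\eta$ the translated function $D$ is positive on $[-\eta,L]$, and we put
\[
\Phi(w)=\int_{-\eta}^w\frac{G(s)}{D(s)^2}\,ds .
\]
The negative part of $G$ contributes $O(\eta^2)$ to this integral. We can therefore fix $\eta$ so that
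\begin{equation}\label{eq:Phi}
\Phi\le0\ \text{ on }[-\eta,\eta],\qquad \Phi\ge0\ \text{ on }[L/2,L].
\end{equation}

Assume \eqref{eq:steep}. For $b\in[\eta,L/2]$, Lemma~\ref{lem:cheap} applies with $b'=\alpha b$. Since $A(b)/A(b')\le\alpha^{-\theta}$, it gives $q_*\ge2kb$. Thus the lower limit of $\sqrt\nu F^-$ at the pair $(w,0)$, as $\nu\to0$ and $T\to\infty$, is at least $kw$ for $w\in[2\eta,L]$. Moreover $\sqrt\nu\,|F^-(w,v)|\le2(|w|+|v|)$ for $\nu\le1$, by \eqref{eq:speed}. Hence this lower limit is strictly greater than $G(w)$ on all of $[-\eta,L]$. By compactness, and by the linear growth in $v$, there are $c_1,C,\nu_0,T_0>0$ such that
\[
\sqrt\nu\,F^-(w,v)\ge G(w)+c_1-C|v|,\qquad w\in[-\eta,L],\ v\in\R,
\]
for $\nu\le\nu_0$ and $T\ge T_0$. Consequently $\V\ge2G/\sqrt\nu$ on $[-\eta,L]$ whenever $M\le c_1/C$.

Let $\chi$ be a smooth function which vanishes outside $[-\eta,L]$, is nondecreasing on $[-\eta,\eta]$ with $\chi'(0)>0$, equals $1$ on $[\eta,L/2]$, and is nonincreasing on $[L/2,L]$. Define a bounded test function by
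\[
\varphi'=\chi\,e^{-4\Phi/(\varsigma\sqrt\nu)} .
\]
When $M\le c_1/C$, the bound on $\V$ and \eqref{eq:Phi} give
\[
\V\varphi'+\frac\varsigma2D^2\varphi''\ge\frac\varsigma2D^2\chi'\,e^{-4\Phi/(\varsigma\sqrt\nu)}\ge\frac\varsigma2D^2\chi' .
\]
The function $D^2\chi'$ is Lipschitz and positive at $0$. So there is $0<c_0\le c_1/C$, independent of $\varsigma$, $\nu$ and $T$, such that
\[
\frac d{dt}\int\varphi\,df\ge\frac\varsigma4D(0)^2\chi'(0)>0\qquad\text{whenever }M(t)\le c_0 .
\]
Since $\varphi$ is bounded, the inequality $M(t)\le c_0$ cannot hold for all large $t$.
\end{proof}

\begin{remark}
Given $\theta'>1$, choose $1<\theta<\theta'$ and a smooth compactly supported $\psi\ge0$ which satisfies \eqref{eq:steep} and $x\psi\le\theta'$. Then $p=\exp(-\int_x^\infty\psi)$ has $\inf P>0$ and $\theta(P)\le\theta'$. For small $\nu$ and large $T$, no estimate of the form \eqref{eq:decay} holds for this $P$, since $c_0$ does not depend on $\varsigma$. So the constant $1$ in Theorem~\ref{thm:conv}(ii) is optimal. Theorem~\ref{thm:noise} also applies to the Gaussian function of Remark~\ref{rem:gauss} when $w_d\ne0$ and $\lambda$ is large. Indeed, after a reflection $w_d<0$, and $\psi\ge2\lambda|w_d|$ for $x\le L=|w_d|/2$.
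\end{remark}

\section{Conclusions}
We have studied what happens when the instantaneous control of \cite{AHP} is replaced by the optimal two-agent feedback. For each fixed horizon and penalization, a uniformly small perturbation of $P=1$ can create a locally stable consensus near a wrong opinion in the noiseless model, both for shared and for separate controls. For the shared control, the condition $\theta(P)\le1$ restores convergence of the noiseless model for all horizons and penalizations, and its constant cannot be increased. All the results concern the quasi-invariant limit, with symmetric compromise functions and without constraints on the control. It remains open to find the corresponding threshold for separate controls, and to describe the Boltzmann model with a fixed interaction strength, where we expect the wrong steady states to survive at least as metastable states.

\end{document}
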